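# How Much Can Restoring Communication Hurt? Tight Bounds for Log-Linear Learning in Singleton Set Cover Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-theoretic coordination schemes are usually judged by how much they lose when communication fails. We ask how much they can lose when it is restored. We study the stationary efficiency of log-linear learning with marginal-contribution utilities in singleton set cover games, where each agent is either informed or blind and all agents share one temperature. At a fixed temperature, an all-blind team can outperform an all-informed team, and the supremum of the ratio is 1.2984…. For partial failures the ratio is unbounded: with at most $d$ agents, or at most $d$ actions per agent, its supremum is $(1+o(1))\ln d/\ln\ln d$. If the temperature is chosen optimally both before and after some agents regain information, the supremum is exactly 3. Thus efficiency is not monotone in the set of informed agents, even under the best temperature selection.

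## 1. Introduction

Teams of sensors or vehicles that must divide tasks among themselves are often coordinated by giving each agent a utility function and a learning rule. A standard pairing is the *marginal-contribution* utility with *log-linear learning*, in which a temperature sets how noisy the agents' choices are (Blume, 1993; Marden and Shamma, 2012).

For submodular objectives, every Nash equilibrium of this utility attains half of the optimum when all agents observe one another (Vetta, 2002). If $b$ of the $n$ agents are *blind*, with $0<b<n$, the guarantee is $1/(1+b)$ (Grimsman et al., 2020). In set cover games, other local utility mechanisms do no better (Singh and Brown, 2026). Noise can recover part of this loss, as Seaton and Brown (2021) found in simulations. Hill, Collins, and Brown (2026) proved that each singleton set cover game has a temperature with near-optimal efficiency when all agents are informed and positive efficiency when all are blind. They also proved that the latter has no positive lower bound across games.

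The worst-case equilibrium guarantees improve as agents regain information. However, an operator who repairs a link faces one particular game. Hill et al. leave open whether efficiency in a given game is monotone as agents regain information. We show that it is not, so the size of the possible loss matters. After a repair, the operator may be in either of two positions:

1. The temperature was fixed at deployment and cannot be changed.
2. The temperature can be selected again for the new set of blind agents.

This leads to our question:

*By what factor can the efficiency of a given game fall when blind agents regain information, and how much of that loss can temperature selection prevent?*

We answer it for the model of Hill et al. Theorem 3.1 compares a total blackout with nominal communication and gives the exact factor for every number of agents. Theorem 4.1 treats arbitrary nested sets of blind agents at a fixed temperature, where a repair can take efficiency from nearly 1 to nearly 0. Theorem 5.1 shows that optimal temperature selection limits the loss to a factor of 3, and that 3 cannot be improved. Table 1 summarizes these results.

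| Blind set before and after repair | Temperature | Supremum of the loss factor |
|---|---|---|
| all agents, then none | fixed | $1.2984\ldots$ |
| $B$, then $B'\subseteq B$ | fixed | $(1+o(1))\ln d/\ln\ln d$ |
| $B$, then $B'\subseteq B$ | optimal for each | $3$ |

*Table 1. Here $d$ bounds the number of agents or the number of actions per agent.*

Information is known to be harmful at some equilibria, for example in routing (Acemoglu et al., 2018) and in coverage with uncertain values (Ferguson et al., 2023). Closest to our setting, Collins, Hill, and Brown (2026) observe that deleting links can remove the suboptimal equilibria of a singleton set cover game. By Vetta's bound, this improves on the worst nominal equilibrium by a factor of at most 2. We instead measure stationary expected welfare, as Auletta et al. (2010) and Hill et al. do. We know of no earlier bounds comparing this quantity across sets of blind agents.

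## 2. Model

### 2.1 Multiagent Singleton Set Cover

A game $G$ has agents $N=\{1,\dots,n\}$, a finite resource set $\mathcal R$, and values $v:\mathcal R\to\mathbb R_{\ge0}$. Agent $i$ selects one resource $a_i$ from a nonempty set $\mathcal A_i\subseteq\mathcal R$. The objective $W(a)$ is the total value of the distinct resources selected in the profile $a$. For $J\subseteq N$, $W(a_J)$ counts only the selections of agents in $J$. We write $a^*$ for an optimal profile and assume $W(a^*)>0$.

A resource is *vacant* if no agent selects it, and *free for $i$* if no agent other than $i$ selects it. It is *private* if it belongs to only one action set. A *null* resource is a private resource of value 0.

### 2.2 Utility Functions and Blind Agents

The marginal contribution $U_i(r,a_{-i})$ equals $v(r)$ if $r$ is free for $i$, and 0 otherwise. Agents in a set $B\subseteq N$ are *blind* and evaluate each resource $r$ at $v(r)$. The others are *informed*: they observe all agents and use $U_i$. Nominal communication is $B=\emptyset$, and a total blackout is $B=N$. Below, $U_i$ always denotes the true marginal contribution, even when $i$ is blind.

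### 2.3 Log-Linear Learning

At temperature $\tau>0$, resource $r$ has *weight* $w_r=e^{v(r)/\tau}\ge1$. At each step a uniformly random agent $i$ redraws its action from a distribution $\sigma_i(\cdot\mid a)$ on $\mathcal A_i$:

- A blind agent draws $r$ with probability $p_i(r)$ proportional to $w_r$.
- An informed agent draws $r$ with probability proportional to $w_r$ if $r$ is free for it, and proportional to 1 otherwise.

### 2.4 Expected System-Level Objective Relative to Optimal

The chain has a unique stationary distribution $\pi^B_\tau$. Define

$$\overline W_\tau(B)=E_{a\sim\pi_\tau^B}[W(a)],\qquad \mathrm{Eff}_\tau(G,B)=\frac{\overline W_\tau(B)}{W(a^*)},\qquad \mathrm{Eff}^*(G,B)=\sup_{\tau>0}\mathrm{Eff}_\tau(G,B).$$

Thus $\mathrm{Eff}^*$ is the best efficiency that a temperature selection scheme can approach when it knows both $G$ and $B$.

Blind agents ignore the current profile, so under $\pi_\tau^B$ their actions are mutually independent with laws $p_i$. For $B=\emptyset$, we have $\pi_\tau^\emptyset(a)\propto e^{W(a)/\tau}$ (Blume, 1993), and the conditional law of $a_i$ given $a_{-i}$ is $\sigma_i(\cdot\mid a)$.

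With both kinds of agents the chain need not be reversible, so we work with balance equations. For any function $f$ of the profile, stationarity gives

$$E[\mathcal Lf]=0,\qquad\text{where}\quad \mathcal Lf(a)=\sum_{i\in N}\sum_{r\in\mathcal A_i}\sigma_i(r\mid a)\big(f(r,a_{-i})-f(a)\big).\tag{1}$$

Taking $f$ to be the indicator of $a_i=r$ gives

$$\Pr[a_i=r]=E[\sigma_i(r\mid a)].\tag{2}$$

We record two consequences of (1), both using standard ideas. The first combines the argument of Vetta (2002) with stationarity, in the spirit of Goemans et al. (2005). The second is a quadratic drift bound of the kind used in queueing theory (e.g., Eryilmaz and Srikant, 2012).

**Lemma 2.1.** *Let $g_i(a)=\sum_r\sigma_i(r\mid a)U_i(r,a_{-i})$. Under $\pi_\tau^B$, we have $\sum_iE[g_i(a)]\le\overline W_\tau(B)$. Moreover, for all profiles $a,b$ and all $J\subseteq N$,*

$$W(b_J)\le W(a)+\sum_{i\in J}U_i(b_i,a_{-i}).\tag{3}$$

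*Proof:* Equation (1) with $f=W$ gives $\sum_iE[g_i(a)]=\sum_iE[U_i(a)]$, and $\sum_iU_i(a)\le W(a)$. For (3), a resource selected in $b_J$ but not in $a$ is free in $a$ for every agent. ∎

**Lemma 2.2.** *Let $V$ count the vacant resources in a set that at most $n_0$ agents can access. If $\mathcal LV\le\theta-V$ whenever $V>\theta$, then $E[(V-\theta)_+]\le\sqrt{n_0/2}$.*

*Proof:* An update changes $V$ by some $\Delta\in\{-1,0,1\}$, and $(x+\Delta)_+^2\le x_+^2+2x_+\Delta+\Delta^2$. Applying (1) to $(V-\theta)_+^2$ gives $0\le-2E[(V-\theta)_+^2]+n_0$. Jensen's inequality completes the proof. ∎

### 2.5 Guarded Pools

The following component is used to show that Theorems 4.1 and 5.1 are tight. A *guarded pool* consists of:

1. $K$ resources called *decoys*, each of value $\varepsilon$;
2. $K$ *guards*, one per decoy, each choosing between its decoy and $M$ null resources;
3. $\nu\le K$ informed *workers*, each choosing among all $K$ decoys and some further resources, called its *outside options*.

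No other agent can select a decoy. The rest of the game is arbitrary. We write $w=e^{\varepsilon/\tau}$ and $\mu=M/(w+M)$.

A blind guard returns to its decoy whether or not a worker is there, which drives workers out of the pool. An informed guard gives way, and the many decoys can then keep workers away from far more valuable outside options. The next two lemmas quantify these effects.

**Lemma 2.3.** *Let $\varphi_i(a)$ be the probability that worker $i$, updating at $a$, draws a decoy that is free for it. If the guards are blind, then $\sum_iE[\varphi_i]\le2\mu K$.*

*Proof:* Let $f$ count the decoys selected by some worker but not by their guard. Each guard is on a null resource with probability $\mu$, so $E[f]\le\mu K$.

Worker $i$ contributes $\varphi_i-\mathbf 1\{i\text{ is alone on a decoy}\}$ to $\mathcal Lf$, and these indicators sum to at most $f$. The guards contribute at least $-f$. Hence $\mathcal Lf\ge\sum_i\varphi_i-2f$, and (1) gives the claim. ∎

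**Lemma 2.4.** *Suppose the guards are informed, $w\le M^2$, and each worker's outside options have total weight at most $\Lambda$. If $\gamma:=\Lambda/(\mu^2wK)\le1$, then each worker is on an outside option with stationary probability at most*

$$\frac{14\nu}{K}+\frac{2(M+1)}{\sqrt K}+2\gamma.$$

*Proof:* Since $1\le w\le M^2$,

$$\mu\ge\frac1{M+1},\qquad \mu^2w\ge\frac14\min\Big\{w,\frac{M^2}{w}\Big\}\ge\frac14.\tag{4}$$

Let $V$ count the vacant decoys. We first bound its mean. Let $y_c$ be the probability that some worker is on decoy $c$, so that $\sum_cy_c\le\nu$. By (2), the guard is on $c$ with probability $(1-\mu)(1-y_c)+y_c/(M+1)$. Subtracting this from $1-y_c$ and using (4), we find that $c$ is vacant with probability at least $\mu(1-2y_c)$. Thus $E[V]\ge\mu(K-2\nu)$.

Next we bound the drift. The guards contribute at most $\mu(K-V)-(1-\mu)V=\mu K-V$ to $\mathcal LV$. A worker can raise $V$ only by drawing something other than a free decoy, which has probability at most $(\Lambda+K)/(Vw)$. For $V\ge\mu K$, the workers therefore contribute at most $\mu\nu(\gamma+4)\le5\mu\nu$.

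Lemma 2.2 with $\theta=\mu(K+5\nu)$ and $n_0=2K$ now gives

$$E[(\theta-V)_+]=\theta-E[V]+E[(V-\theta)_+]\le7\mu\nu+\sqrt K.$$

By Markov's inequality and (4), $\Pr[V\le\mu K/2]\le14\nu/K+2(M+1)/\sqrt K$. When $V>\mu K/2$, an updating worker draws an outside option with probability at most $\Lambda/(Vw)\le2\gamma$. The claim follows from (2). ∎

## 3. A Total Blackout Helps by Less Than 30%

We begin with the two settings compared by Hill et al. (2026). In their star-graph game, information always helps: the only shared resource is always covered, and informed agents avoid it. In general the blind team can do better, but only by a bounded factor.

**Theorem 3.1.** *Fix $n\ge1$ and $\tau>0$. Over singleton set cover games with $n$ agents,*

$$\sup_G\frac{\mathrm{Eff}_\tau(G,N)}{\mathrm{Eff}_\tau(G,\emptyset)}=\kappa_n:=\sup_{x>0}\Big(1+\frac1x\Big)\Big(1-\Big(1+\frac xn\Big)^{-n}\Big).$$

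*Here $\kappa_2=9/8$, and $\kappa_n$ increases to $\kappa=\max_{x>0}(1+1/x)(1-e^{-x})=1.2984\ldots$.*

*Proof:* The proof has two parts.

*Part 1: Upper bound.* It suffices to compare the probabilities that a fixed resource $r$ is covered. Put $p_i=p_i(r)$, with $p_i=0$ if $r\notin\mathcal A_i$. If some $p_i=1$, or all $p_i=0$, the two probabilities agree. Otherwise let $x_i=p_i/(1-p_i)$ and $x=\sum_ix_i>0$.

Under $\pi_\tau^N$, independence and the AM–GM inequality show that $r$ is covered with probability

$$1-\prod_i(1+x_i)^{-1}\le1-(1+x/n)^{-n}.$$

Under $\pi_\tau^\emptyset$, let $u$ be the probability that $r$ is vacant, and let $s_i$ be the probability that $i$ is alone on $r$. The event that $r$ is free for $i$ depends only on $a_{-i}$ and has probability $u+s_i$. On this event $\sigma_i(r\mid a)\ge p_i$, because information can only lower the weights of the other resources.

Since $\sigma_i$ is the conditional law of $a_i$, we get $s_i\ge p_i(u+s_i)$, that is, $s_i\ge x_iu$. Hence $1-u\ge xu$, and $r$ is covered with probability at least $x/(1+x)$. The ratio is therefore at most $\kappa_n$.

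*Part 2: Tightness.* Fix $x>0$ and an integer $M>n/x$. Let each agent choose between $M$ null resources and one common resource of weight $xM/n$. A blind team covers that resource with probability $1-(1+x/n)^{-n}$. For an informed team, the odds that it is covered are

$$\frac{xM}{n}\cdot\frac{(M+1)^n-M^n}{M^n}\longrightarrow x\qquad(M\to\infty).$$

So every value in the definition of $\kappa_n$ is approached.

For $n=2$ that expression is $1+x/(2+x)^2$, which has maximum $9/8$. Finally, $(1+x/n)^n$ increases to $e^x$. The maximum defining $\kappa$ occurs at the positive root $x\approx1.793$ of $e^x=1+x+x^2$. ∎

Intuitively, blind agents duplicate one another, and the duplication keeps a resource covered when one of them wanders off. Informed agents remove this protection.

The singleton assumption is essential. Suppose each agent has $\lceil e^{(1+h)/\tau}\rceil$ null actions and one action covering two resources: a common one of value $2h>0$ and a private one of value 1. As $\tau\to0$, a blind team obtains $n+2h$. The distribution proportional to $e^{W/\tau}$ concentrates on profiles with exactly one non-null action, so an informed team obtains $1+2h$. For small $h$ the ratio is close to $n$.

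### 3.1 Numerical Example

Take two agents, one common resource of value 1, and ten null resources per agent. With $w=e^{1/\tau}$, nominal efficiency is $1-100/(100+21w)$ and blackout efficiency is $1-100/(10+w)^2$. The second is larger at every temperature, including temperatures at which nominal efficiency is near-optimal.

| $\tau$ | Nominal | Blackout |
|---|---|---|
| $1/\ln2$ | 0.296 | 0.306 |
| $1/\ln10$ | 0.677 | 0.750 |
| $1/\ln100$ | 0.955 | 0.992 |

## 4. Repairing a Partial Failure Can Destroy Efficiency

A team with both blind and informed agents can outperform the nominal team by much more than $\kappa$. Theorem 4.1 determines the largest possible loss from a repair, including its leading constant. For $d\ge1$, let $z_d\ge1$ solve $z^z=d$, so that $z_d=(1+o(1))\ln d/\ln\ln d$.

**Theorem 4.1.** *Fix $\tau>0$.*

*(a) Let $G$ be a singleton set cover game with at most $d$ agents, or with at most $d$ actions per agent. For all $B'\subseteq B\subseteq N$,*

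$$\mathrm{Eff}_\tau(G,B)\le(2+z_d)\,\mathrm{Eff}_\tau(G,B').$$

*If $B=N$, the factor $2+z_d$ can be replaced by 2.*

*(b) There are singleton set cover games $G_d$, with at most $d$ agents and at most $d$ actions per agent, and blind sets $B_d$ such that, as $d\to\infty$,*

$$\mathrm{Eff}_\tau(G_d,B_d)\to1,\qquad \mathrm{Eff}_\tau(G_d,\emptyset)\le(1+o(1))\frac{\ln\ln d}{\ln d}.$$

*Proof:* Rescale values so that $\tau=1$, and write $z=z_d$. The proof has three parts.

*Part 1: Comparing two updates.* Fix an agent $i$ and profiles $a,b$. Let $\sigma'$ be the agent's informed update distribution at $a$. Let $\sigma$ be its update distribution at $b$, either blind or informed. Let $F\subseteq\mathcal A_i$ be the set of resources free for $i$ in $a$. We claim that

$$g:=\sum_{r\in F}\sigma(r)v(r)\ \le\ (1+z)g',\qquad\text{where } g':=\sum_{r\in F}\sigma'(r)v(r).\tag{5}$$

Write $\sigma=\omega/D$ and $\sigma'=\omega'/D'$, where $\omega(r),\omega'(r)\in\{1,w_r\}$ are the unnormalized probabilities of Section 2.3. On $F$ we have $\omega\le\omega'$, so $g\le(D'/D)g'$. This proves (5) unless $D'>(1+z)D$, which we now assume.

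Let $T=\{r\in F:\omega(r)<w_r\}$ and $S=\sum_{r\in T}w_r$. Each resource in $T$ is selected in $b$ and lies in $\mathcal A_i$, so $|T|\le d$. Outside $T$ we have $\omega'\le\omega$, so $S\ge D'-D$. Hence

$$S>zD,\qquad \frac S{D'}>\frac z{1+z}.$$

In particular $T$ is nonempty. Put $y=\ln(S/|T|)$. Since $D\ge|T|$, we have $y\ge\ln z\ge0$. By convexity of $x\ln x$,

$$g'\ge\frac1{D'}\sum_{r\in T}w_r\ln w_r\ge\frac{Sy}{D'}\ge\frac{zy}{1+z}.$$

It remains to show that $g\le zy$. For $r\in F\setminus T$ we have $w_r\le D<S/z\le de^y/z$. Using $\ln d=z\ln z$, this gives

$$v(r)\le y+(z-1)\ln z\le zy.$$

On $T$ the distribution $\sigma$ is constant, and the average of $v$ over $T$ is at most $y\le zy$ by concavity of the logarithm. Thus $g\le zy$, and (5) holds.

*Part 2: Proof of (a).* Draw $a\sim\pi_\tau^{B'}$ and $b\sim\pi_\tau^B$ independently. Let $\sigma_i^B$ be the update distribution under $B$, and let $g_i$ be as in Lemma 2.1 under $B'$. By (3), (2), and independence,

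$$\overline W_\tau(B)\le\overline W_\tau(B')+\sum_iE\Big[\sum_r\sigma_i^B(r\mid b)\,U_i(r,a_{-i})\Big].$$

If $i\in B'$, then $i$ is blind in both settings and the inner sum equals $g_i(a)$. If $i\notin B'$, the inner sum is at most $(1+z)g_i(a)$ by (5). Lemma 2.1 gives the factor $2+z$.

When $B=N$, we always have $D'\le D$ in Part 1. Then $g\le g'$, and the factor is 2.

*Part 3: Proof of (b).* For large $d$, put $K=\lfloor d/2\rfloor$, $\lambda=\ln K$, and $h=\ln\lambda$. The game is one guarded pool with

$$\nu=K-\lceil K/h\rceil,\qquad M=\lceil\lambda h^2\rceil,\qquad w=Mh.$$

Each worker has one outside option, a private resource of weight $Kh$. The size bounds hold, $\varepsilon=\ln w=(1+o(1))\ln\lambda$, and

$$W(a^*)=\nu\ln(Kh)+K\varepsilon=(1+o(1))K\lambda.$$

Let $B_d$ be the set of guards. We have $\mu\le1/h$, and an updating worker draws a decoy that is not free for it with probability at most $1/h$. By (2) and Lemma 2.3, the expected number of workers on decoys is at most $3K/h=o(K)$. Hence $\mathrm{Eff}_\tau(G_d,B_d)\to1$.

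Now let all agents be informed, and sum $e^{W(a)}$ over the guards' actions. A decoy contributes the factor $w+M$ if it holds no worker, and $w(M+1)$ otherwise. The ratio of the second factor to the first is at least $M/2$.

Condition on the actions of all workers but one. At least $K/h$ decoys hold none of these workers, so the remaining worker is on its private resource with probability at most

$$\frac{Kh}{(K/h)(M/2)}\le\frac2\lambda.$$

Therefore $\overline W_\tau(\emptyset)\le K\varepsilon+(2K/\lambda)\ln(Kh)=(1+o(1))K\ln\lambda$. Dividing by $W(a^*)$ proves (b). ∎

Intuitively, a repair can leave many low-value resources available, and together they distract agents from a better one. Making them $z$ times more attractive requires each to be worth about $\tau\ln z$. Meanwhile, $d$ such resources can hide a resource worth only about $\tau\ln d$. The loss is thus limited by both $z$ and $\ln d/\ln z$, and these limits meet at $z^z=d$.

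## 5. Optimal Temperature Selection Limits the Loss to a Factor of Three

The collapse in Theorem 4.1(b) can be undone by lowering the temperature, since $\mathrm{Eff}^*(G,\emptyset)=1$. If some agents remain blind, however, they may need the noise. Theorem 5.1 gives the exact cost of this conflict.

**Theorem 5.1.** *For every singleton set cover game $G$ and all $B'\subseteq B\subseteq N$,*

$$\mathrm{Eff}^*(G,B)\le3\,\mathrm{Eff}^*(G,B').$$

*Conversely, for every $\eta>0$ there are such $G$ and $B'\subset B$ with $\mathrm{Eff}^*(G,B)\ge1-\eta$ and $\mathrm{Eff}^*(G,B')\le1/3+\eta$.*

*Proof:* Part 1 proves the inequality. Parts 2–4 construct and analyze the tight example.

*Part 1: Upper bound.* Let $J=N\setminus B'$ and $H=\sup_\tau\overline W_\tau(B')$. Fix $\tau$ and draw $b\sim\pi_\tau^B$. Then $W(b)\le W(b_{B'})+W(b_J)$. The agents in $B'$ have the same joint law under $\pi_\tau^B$ and $\pi_\tau^{B'}$, so $E[W(b_{B'})]\le H$.

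Now fix $b$, and draw $a\sim\pi_{\tau'}^{B'}$ at another temperature $\tau'$. For $i\in J$, the quantity $g_i(a)$ equals $\tau'\ln\sum_re^{U_i(r,a_{-i})/\tau'}$ minus $\tau'$ times the entropy of $\sigma_i(\cdot\mid a)$. Hence $g_i(a)\ge U_i(b_i,a_{-i})-\tau'\ln|\mathcal A_i|$. Since every $g_i$ is nonnegative, Lemma 2.1 gives

$$W(b_J)\le2\overline W_{\tau'}(B')+\tau'\sum_i\ln|\mathcal A_i|.$$

Letting $\tau'\to0$ gives $W(b_J)\le2H$. Thus $\overline W_\tau(B)\le3H$.

*Part 2: Construction.* Fix an integer $k\ge2$, and put $m=k^4$ and $\delta=m^{-2}\le1/256$. For a large parameter $t$, let

$$\ell=\lceil e^{(1-\delta)t}\rceil,\qquad \nu=m\ell,\qquad K=m\nu.$$

Below, $o(1)$ refers to $t\to\infty$ with $k$ fixed. The game has three components.

1. There are $\ell$ *blocks*. Each has $m$ resources of value $t$, called *sites*, and three kinds of agents:
   - $m$ *owners*, one per site, each of which can select its own site;
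   - $m$ *rovers*, each of which can select any site of the block or one of $\lceil e^{(\delta+\delta^2)t}\rceil$ private resources of value $(1-\delta)t$;
   - $k^3$ *patrollers*, each of which chooses among the sites of the block.
2. There are two guarded pools with $K$ decoys each, $\varepsilon=4c\delta t$, and $M=\lceil e^{3c\delta t}\rceil$. The first has $c=3$, and its workers are the $\nu$ owners. The second has $c=1$, and its workers are the $\nu$ rovers. The resources in item 1 are their outside options.
3. There are $\nu$ *star agents*. Each chooses between one common hub of value $2t$ and $\lceil e^{(1+\delta/4)t}\rceil$ private resources of value $t$.

The owners and rovers adapt the familiar example with price of anarchy $1/2$. The third component adapts the star-graph game of Hill et al. (2026).

Let $B'$ consist of the patrollers and star agents, and let $B$ also contain all guards. The decoys and hub have total value $\nu t(16/m+o(1))$, so

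$$\nu t(3-\delta)\le W(a^*)\le\nu t\,(3+16/m+o(1)).\tag{6}$$

*Part 3: Under $B$, temperature 1 is nearly optimal.* A star agent's private resources have total weight at least $e^{(2+\delta/4)t}$, while the hub has weight $e^{2t}$. So it is on a private resource with probability $1-o(1)$.

In both pools $\mu=o(1)$, so the bound in Lemma 2.3 is $o(\nu)$. A rover's private resources have total weight at least $e^{(1+\delta^2)t}$. Its sites and non-free decoys contribute at most $me^t+K$ to its normalizing sum, which is negligible in comparison. By (2), all but $o(\nu)$ rovers are on private resources in expectation.

There are $\nu/k$ patrollers. Hence, in expectation, all but $\nu/k+o(\nu)$ sites are free for their owners. An owner whose site is free draws a non-free decoy with probability at most $Ke^{-t}=o(1)$. By (2) and Lemma 2.3, at least $\nu(1-1/k-o(1))$ owners are on sites in expectation. Adding the three groups,

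$$\overline W_1(B)\ge\nu t\,(3-\delta-1/k-o(1)).\tag{7}$$

*Part 4: Under $B'$, no temperature serves more than one group.* Write $\beta=1/\tau$. Call an owner or rover *active* if it is on an outside option, and call a star agent active if it is on a private resource. We prove four bounds, each uniform over the stated range of $\beta$.

**(i) If $\beta\ge1+\delta/2$, each star agent is active with probability $o(1)$.** This probability is at most $2e^{(1+\delta/4-\beta)t}$.

For the next two bounds, suppose $\beta\le1+4\delta$. Both pools then satisfy $w\le M^2$ and $(M+1)/\sqrt K=o(1)$. By (4),

$$\mu^2wK\ge\tfrac14e^{t\psi_c(\beta)},\qquad \psi_c(\beta)=1-\delta+c\delta\min\{4\beta,\,6-4\beta\}.$$

The function $\psi_c$ is concave.

**(ii) If $\beta\le1+4\delta$, each owner is active with probability at most $14/m+o(1)$.** Take $\Lambda=e^{\beta t}$. The concave function $\psi_3(\beta)-\beta$ equals $1-\delta$ at $\beta=0$ and $\delta-48\delta^2$ at $\beta=1+4\delta$. Both values are positive, so $\gamma=o(1)$ uniformly on this interval. Lemma 2.4 gives the bound.

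**(iii) If $\beta\le1+\delta/2$, each rover is active with probability at most $14/m+o(1)$.** Put $\chi(\beta)=\delta+\delta^2+(1-\delta)\beta$. In this range $\chi(\beta)\ge\beta$, so we may take $\Lambda=(m+2)e^{t\chi(\beta)}$. The concave function $\psi_1-\chi$ equals $1-2\delta-\delta^2$ at $\beta=0$ and $(\delta-5\delta^2)/2$ at $\beta=1+\delta/2$. Both values are positive, so Lemma 2.4 again gives the bound.

**(iv) If $\beta\ge1+4\delta$ and $t$ is large, at most $6\nu/k$ owners are active in expectation.** Fix a block, and let $V$ count its vacant sites. If $V\ge1$, an updating rover fails to draw a free site with probability at most

$$e^{-\beta t}\big(m+Ke^{4\delta\beta t}+2e^{t\chi(\beta)}\big)\le me^{-t}+2m^2e^{-(\delta-16\delta^2)t}+2e^{-3\delta^2t}.$$

For large $t$ this is at most $1/m$.

The drift $\mathcal LV$ equals the number of agents alone on a site of the block, minus the sum over agents of the probability of drawing a free site of the block. The first quantity is at most $m-V$. When $V\ge1$, the rovers alone make the second at least $m-1$. Hence $\mathcal LV\le1-V$ whenever $V\ge1$, and Lemma 2.2 gives

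$$E[V]\le1+\sqrt{3m/2}.\tag{8}$$

Now fix a site of the block. Let $u$ be the probability that it is vacant, $x$ the probability that its owner is on it, and $x'$ the probability that its owner and at least one patroller are on it.

The site is free for its owner with probability at most $u+x-x'$. When it is not free, the owner draws it with probability at most $1/K$. By (2), $x\le u+x-x'+1/K$, so

$$x'\le u+1/K.$$

Next apply (1) to the indicator of the event defining $x'$. If the owner is on the site with no patroller, each of the $k^3$ patrollers draws the site with probability $1/m$. Once the event holds, at most two agents can end it by updating: the owner, and a patroller that is the only patroller there. Thus $(x-x')/k\le2x'$, and so $x\le3kx'$.

Summing over the block and using (8), the expected number of active owners is at most

$$3k\,(E[V]+m/K)\le6k\sqrt m=6m/k.$$

This proves (iv).

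Apart from the decoys and hub, the objective is at most $t$ times the number of active agents and patrollers. If $\beta\le1+\delta/2$, we bound the owners by (ii), the rovers by (iii), and the star agents by $\nu$. If $\beta\ge1+\delta/2$, we bound the star agents by (i), the owners by (ii) or (iv), and the rovers by $\nu$. Together these give

$$\sup_{\tau>0}\overline W_\tau(B')\le\nu t\,(1+7/k+44/m+o(1)).\tag{9}$$

Choosing $k$ large and then $t$ large in (6), (7), and (9) completes the proof. ∎

Intuitively, the remaining blind agents cause two separate losses. The star agents need noise, but at the temperatures they need, the repaired guards let owners and rovers drift into the pools. Cooling frees the rovers and gives up the star agents. Once it is cold enough to free the owners too, the patrollers keep dislodging them, and rovers take their sites. At every temperature, at most one of three nearly equal sources of value is collected.

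## 6. Conclusion

We determined how much the stationary efficiency of log-linear learning can fall when blind agents regain information in singleton set cover games. Ending a total blackout costs a factor of at most 1.2984…. At a fixed temperature, a general repair can cost a factor of $(1+o(1))\ln d/\ln\ln d$, where $d$ bounds the number of agents or actions. Optimal temperature selection reduces the worst case to exactly 3.

The examples behind the last two factors are large and restore many agents at once. We do not know how the loss depends on the number of agents restored, or whether it is bounded when only one is restored at a fixed temperature. We also leave open the exact fixed-temperature factor for partially repairing a total blackout, which Theorems 3.1 and 4.1 place between $\kappa$ and 2.
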